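# Efficiency Bounds for Causal Effects on Latent Outcomes under Second Moments Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much precision can auxiliary indicators add to an experiment whose outcome is latent? Fu and Green (2026) derive a semiparametric efficiency bound for this problem under three regularity conditions, one of which postulates the form of the tangent space. We show that these conditions fail in the Gaussian factor model and in a simple latent class model, and we remove all three. At every distribution with a square-integrable benchmark and square-integrable bridge functions, we determine the exact set of scores, the efficient influence function, and the efficiency bound. No completeness, closed-range, overlap, or nondegeneracy condition is needed. When bridges are not identified, the bound can be strictly larger than the earlier formula, and the apparent gain can vanish entirely. We also construct estimators that require no convergence rates for the nuisance functions. They come arbitrarily close to the bound under qualitative approximation conditions and attain it under overlap.

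## 1 Introduction

Experiments on attitudes, abilities, and health usually record several imperfect indicators of a single construct. Fu and Green (2026), henceforth FG, put these indicators on a common scale. One indicator serves as the benchmark, and each of the others is linked to it by an unknown bridge function that solves a nonparametric instrumental variables (NPIV) equation. Their main theorem gives the efficiency bound for the average latent treatment effect, and hence the value of the auxiliary measurements.

That theorem rests on two demanding assumptions, besides a bound on conditional variances. The first is that solutions of the linearized bridge equations describe the paths that actually exist in the model. The second is that the bridge operators have closed ranges or the residuals are jointly nondegenerate. FG verify both for categorical measurements under rank conditions. Neither is innocuous. With the extended instruments that FG propose, the second fails in every Gaussian one-factor model with four or more indicators. The first fails in a two-class model whose items have three or more response categories.

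This paper derives the efficiency bound with none of these assumptions (Theorem 1). The set of scores turns out to be a union of linear spaces, one for each solution of the bridge equations. A residual correction therefore reduces the variance of a regular estimator only if it is valid for all solutions at once. The main tool is a repair lemma. A distribution that nearly satisfies all bridge equations can be made to satisfy them exactly by adding a proportionally small amount of mass. After scaling, the constant depends only on the number of measurements.

Three further results follow. First, under an overlap condition, paths with bounded likelihood ratios suffice, so the bound also holds for categorical items with known support and no rank conditions. Second, under overlap and with extended instruments, an unidentified bridge contributes nothing to efficiency. Third, we give estimators whose validity does not depend on the degree of ill-posedness.

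**Related Literature.** The model, the residual corrections, and the form of the estimating equation are due to FG. Severini and Tripathi (2012) derive efficiency bounds for a single NPIV equation, and Ai and Chen (2012) treat nested conditioning sets. Hristache and Patilea (2011) and Chen and Santos (2018) allow different conditioning sets under joint nondegeneracy conditions on the residuals. Hristache and Patilea stress that bounded scores need not be dense among the solutions of several restrictions. Chen and Xie (2025) apply this theory to causal models. Guo et al. (2026) study latent outcomes in a different model, with conditionally independent proxies.

Apart from FG, the closest work is Graham and Rotnitzky (2026). They study functionals of one inverse problem along all quadratic-mean differentiable paths. Under regularity conditions, they show that a uniform norm bound on the solution matters, and that nonuniqueness can destroy pathwise differentiability. They also give an outer bound on the tangent space when the solution is unique. In our problem the target is always differentiable and several non-nested equations interact. We obtain the exact score set at every law.

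The use of small, distant mass to move a mean goes back to Bahadur and Savage (1956). Our repair lemma is an error bound in the spirit of Hoffman (1952). The estimator combines regularization by compactness (Newey and Powell, 2003), approximate balancing (Zubizarreta, 2015), and cross-fitting (Chernozhukov et al., 2018).

## 2 Framework

We observe $n$ independent copies of $O=(Z,Y_1,\dots,Y_J)\in\{0,1\}\times\mathbb R^J$. Treatment $Z$ is randomized with known probability $\pi\in(0,1)$. The benchmark $Y_1$ fixes the scale of the latent outcome through $E[Y_1(z)\mid\eta(z)]=\eta(z)$. The average latent treatment effect is then
$$\tau(P)=E_P[a(Z)Y_1],\qquad a(Z)=\frac Z\pi-\frac{1-Z}{1-\pi}.$$

For $j=2,\dots,J$, fix any $S_j\subseteq\{2,\dots,J\}\setminus\{j\}$ and let $W_j=(Z,(Y_k)_{k\in S_j})$. The instruments are *extended* if every $S_j$ is as large as possible. The bridge equations are
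$$E_P[Y_1-\phi_j(Y_j)\mid W_j]=0,\qquad j=2,\dots,J.\tag{1}$$

Let $\nu$ be the product of counting measure on $\{0,1\}$ and $\sigma$-finite measures $\nu_1,\dots,\nu_J$, each positive on every nonempty open interval. Lebesgue measure qualifies. So does Lebesgue measure plus counting measure on a countable set, which accommodates discrete and mixed data. The model $\mathcal M$ consists of all $P\ll\nu$ such that $P(Z=1)=\pi$, $E_PY_1^2<\infty$, and (1) has square-integrable solutions. Known supports are treated in Section 3.4.

Unmarked expectations refer to the true law $P_0\in\mathcal M$, and $\tau_0=\tau(P_0)$. Let $\Phi$ be the set of square-integrable solutions $\phi=(\phi_2,\dots,\phi_J)$ at $P_0$. For $\phi\in\Phi$, write $u_j=Y_1-\phi_j(Y_j)$. Define $T_jh=E[h(Y_j)\mid W_j]$ on $L^2(P_{Y_j})$. Bridge $j$ is *identified* if $T_j$ is injective.

## 3 Semiparametric efficiency and estimation

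### 3.1 Setup

Let $\mathcal H_\pi=\{s\in L^2(P_0):E[s\mid Z]=0\}$ and $\mu(z)=E[Y_1\mid Z=z]$. The difference in benchmark means has influence function $\psi_{\rm b}=a(Z)\{Y_1-\mu(Z)\}$ and variance $V_{\rm b}$. The *null weights* for bridge $j$ are
$$\mathcal N_j=\{v\in L^2(P_{W_j}):E[v\mid Y_j]=0\},$$
and $\mathcal N_j^\infty$ denotes the bounded ones. Define two closed subspaces of $\mathcal H_\pi$:
$$\begin{aligned}
\mathcal V(\phi)&=\overline{\rm span}\{u_jv:\ v\in\mathcal N_j^\infty,\ j\ge2\},\\
\mathcal V_2(\phi)&=\overline{\rm span}\{u_jv\in L^2(P_0):\ v\in\mathcal N_j,\ j\ge2\}.
\end{aligned}$$
The linearized score set is
$$\mathcal S_{\rm lin}(\phi)=\{s\in\mathcal H_\pi:\ E[u_js\mid W_j]=T_jh_j\text{ for some }h_j\in L^2(P_{Y_j}),\ j\ge2\}.$$

Let $\Pi$ denote orthogonal projection. Theorem 1 of FG states that the efficiency bound is
$$V_{\rm FG}(\phi)=V_{\rm b}-\|\Pi_{\mathcal V_2(\phi)}\psi_{\rm b}\|_2^2$$
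under three conditions.

- **(R1)** Each $E[u_j^2\mid W_j]$ is bounded.
- **(R2)** The tangent space is generated by paths with differentiable bridges and equals $\overline{\mathcal S_{\rm lin}(\phi)}$.
- **(R3)** Either every $T_j$ has closed range, or $\|\sum_ju_jq_j(W_j)\|_2^2\ge c\sum_j\|q_j\|_2^2$ for some $c>0$ and all square-integrable $q_j$.

Condition (R3) faces an algebraic obstacle. If $J\ge4$ and the instruments are extended, then
$$u_2(\phi_3-\phi_4)+u_3(\phi_4-\phi_2)+u_4(\phi_2-\phi_3)=0,\tag{2}$$
and each coefficient is a function of the corresponding $W_j$. The inequality in (R3) thus fails unless the three calibrated measurements coincide. Closed ranges, in turn, are exceptional for continuous measurements.

### 3.2 Scores and tangent spaces

**Definition 1 (Regular path).** A family $\{P_t:0\le t<\epsilon\}\subset\mathcal M$ with densities $p_t$ is a regular path with score $s\in L^2(P_0)$ if
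$$t^{-1}(\sqrt{p_t}-\sqrt{p_0})\to\tfrac12s\sqrt{p_0}\quad\text{in }L^2(\nu),$$
and it has bridges $\phi_{jt}$ with $\sup_tE_t[Y_1^2+\sum_j\phi_{jt}(Y_j)^2]<\infty$.

The bridges need not be differentiable, or even continuous, in $t$. Some moment bound is unavoidable: without one, every element of $\mathcal H_\pi$ is a score (Appendix A.2). The tangent space is the closed linear span of the scores. An estimator is regular if $\sqrt n\{\hat\tau-\tau(P_{1/\sqrt n})\}$ has the same limit law under $P_{1/\sqrt n}$ for every regular path.

**Proposition 1 (Exact score set).** *At every $P_0\in\mathcal M$, the set of scores of regular paths is*
$$\bigcup_{\phi\in\Phi}\mathcal T(\phi),\qquad\mathcal T(\phi)=\mathcal H_\pi\cap\mathcal V(\phi)^\perp.$$
*For $s\in\mathcal T(\phi)$, the path can be chosen so that $E_tY_1^2\to EY_1^2$, $E_t\phi_{jt}^2\to E\phi_j^2$, and $\phi_{jt}\to\phi_j$ in $L^2(P_0)$. If $E[u_js\mid W_j]=T_jh_j$ for all $j$, one can also arrange that $\phi_{jt}=\phi_j+th_j+o(t)$ in $L^2(P_0)$.*

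The last statement shows that every element of $\mathcal S_{\rm lin}(\phi)$ is realized by a path with differentiable bridges. That part of (R2) is never a restriction.

The idea of the construction is as follows. A linear tilt of $P_0$ in a direction $s\in\mathcal T(\phi)$, with suitably adjusted bridges, violates (1) by $o(t)$ in $L^1$. Existing arguments remove the violation by changing the score, which requires inverting the joint residual map. We instead add mass $o(t^2)$ at points where the calibrated measurements are at most $1/t$ in size. This can move first moments by $o(t)$, yet it affects neither the score nor the limiting second moments. The difficulty is to repair all equations together, despite dependencies such as (2), with a constant free of $t$. Lemma 2 does this.

### 3.3 Efficiency bound

Define
$$\mathcal V_*=\bigcap_{\phi\in\Phi}\mathcal V(\phi),\qquad V(\phi)=V_{\rm b}-\|\Pi_{\mathcal V(\phi)}\psi_{\rm b}\|_2^2.$$

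**Theorem 1 (Efficiency bound at every law).** *Let $P_0\in\mathcal M$ be arbitrary.*

*(a) The tangent space is $\mathcal H_\pi\cap\mathcal V_*^\perp$, and the gradients of $\tau$ in $\mathcal H_\pi$ form the set $\psi_{\rm b}+\mathcal V_*$. The efficient influence function and its variance are*
$$\psi_*=\psi_{\rm b}-\Pi_{\mathcal V_*}\psi_{\rm b},\qquad V_*=V_{\rm b}-\|\Pi_{\mathcal V_*}\psi_{\rm b}\|_2^2.$$
*Every regular estimator has asymptotic variance at least $V_*$.*

*(b) For every $\phi\in\Phi$, we have $V_{\rm FG}(\phi)\le V(\phi)\le V_*$. Every estimator, regular or not, has local asymptotic minimax quadratic risk at least $\sup_{\phi\in\Phi}V(\phi)$.*

*(c) If all bridges are identified, the two lower bounds coincide and*
$$V_*=\inf_{v_j\in\mathcal N_j^\infty}E\Big[\Big\{\psi_{\rm b}+\sum_{j=2}^Ju_jv_j(W_j)\Big\}^2\Big].$$
*If, in addition, (R1) holds and each $\mathcal N_j^\infty$ is dense in $\mathcal N_j$, then $V_*=V_{\rm FG}(\phi)$.*

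When (R1)–(R3) hold for this tangent space, FG show that it equals $\mathcal H_\pi\cap\mathcal V_2(\phi)^\perp$. Then $\mathcal V_*=\mathcal V_2(\phi)$, and Theorem 1 reduces to their result. In general, the auxiliary measurements lower the bound exactly when $\psi_{\rm b}$ is not orthogonal to $\mathcal V_*$.

### 3.4 Known supports and unidentified bridges

The paths in Proposition 1 use the tails of the sample space. A researcher who knows the response categories may wish to exclude them. The following condition makes them unnecessary.

**Assumption 1 (Overlap and relevance).** The density of $P_0$ with respect to the product $\Lambda$ of its $J+1$ marginals exists and is bounded above and away from zero. No $E[Y_1\mid W_j]$ is almost surely constant.

For categorical data, the first part says that all cells have positive probability.

**Proposition 2 (Paths with bounded likelihood ratios).** *Under Assumption 1, for each $\phi\in\Phi$,*
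$$\overline{\mathcal S_{\rm lin}(\phi)}=\mathcal H_\pi\cap\mathcal V_2(\phi)^\perp.$$
*A dense subspace consists of scores of paths in $\mathcal M$ with $dP_t/dP_0=1+ts+O(t^2)$ uniformly and bridges $\phi_j+th_j$, where $s$ and the $h_j$ are bounded. Consequently, if each $\mathcal N_j^\infty$ is dense in $\mathcal N_j$, Theorem 1 also holds in the submodel of laws equivalent to $P_0$.*

With categorical auxiliary measurements, every null weight is bounded, so the density condition is automatic. Overlap also lets us evaluate the intersection that defines $\mathcal V_*$. Let $\mathcal I$ be the set of identified bridges.

**Theorem 2 (Only identified bridges contribute).** *Suppose Assumption 1 holds, the instruments are extended, and $\mathcal N_j^\infty$ is dense in $\mathcal N_j$ for $j\in\mathcal I$. Then*
$$\mathcal V_*=\overline{\rm span}\{u_jv:\ v\in\mathcal N_j,\ j\in\mathcal I\}.$$
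*Thus $V_*<V_{\rm b}$ if and only if $E[\psi_{\rm b}u_jv]\ne0$ for some $j\in\mathcal I$ and $v\in\mathcal N_j$.*

A measurement with an unidentified bridge may still be useful as an instrument for the others. Its own equation does not lower the bound, however many overidentifying restrictions it contains.

### 3.5 Estimator

The general estimation theorem of FG assumes that the fitted influence function converges to the efficient one and that the bias is $o_p(n^{-1/2})$. We modify their estimator so that both properties can be proved.

Only bridges in $\mathcal I$ are used, and for now $\mathcal I$ is known. For $j\in\mathcal I$, choose dictionaries $\mathbf p_j(Y_j)$ and $\mathbf b_j(W_j)$ with values in $\ell^2$ or a Euclidean space. Write $M_j=E[\mathbf p_j\mathbf b_j^\top]$ and $|\theta|_+^2=\sum_{m\ge0}\theta_m^2\log(m+3)$.

**Assumption 2 (Dictionaries).** For each $j\in\mathcal I$:

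1. $E[Y_1^4+u_j^4]<\infty$, $E[u_j^2\mid W_j]$ is bounded, $E\|\mathbf p_j\|^2<\infty$, and $\|\mathbf b_j\|\le1$.
2. The coordinates of $\mathbf p_j$ and $\mathbf b_j$ have dense spans in $L^2(P_{Y_j})$ and $L^2(P_{W_j})$. Also, $\mathbf p_j^\top\theta=0$ almost surely only if $\theta=0$.
3. $\phi_j=\mathbf p_j^\top\theta_j$ with $|\theta_j|_+<\infty$, and null weights of the form $\mathbf b_j^\top\beta$ are dense in $\mathcal N_j$.

No approximation rate or source condition is imposed. Split the sample into a fixed number of folds, at least two, of asymptotically equal size. On each training sample, let $\mathbb P_{\rm tr}$ be the empirical mean, $\hat M_j=\mathbb P_{\rm tr}[\mathbf p_j\mathbf b_j^\top]$, and $\hat\psi_{\rm b}=a(Z)\{Y_1-\hat\mu(Z)\}$, where $\hat\mu$ contains the arm means. Fix $r\in(0,\infty]$ and proceed in three steps.

1. Let $\hat\theta_j$ minimize $n\|\mathbb P_{\rm tr}[\mathbf b_j(Y_1-\mathbf p_j^\top\theta)]\|^2+|\theta|_+^2$. Set $\hat u_j=Y_1-\mathbf p_j^\top\hat\theta_j$.
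2. Compute
$$\hat\delta=\max_j\sup\{\|\theta\|:|\theta|_+\le1,\ \|\hat M_j^\top\theta\|\le n^{-1/2}\},\qquad\hat\rho=(\hat\delta+n^{-1/2})^{-1/4}.$$
3. Let $\hat\beta$ be the minimum-norm minimizer of $\mathbb P_{\rm tr}(\hat\psi_{\rm b}+\sum_j\hat u_j\mathbf b_j^\top\beta_j)^2$ subject to
$$\|\beta_j\|\le\min(r,\hat\rho),\qquad\|\hat M_j\beta_j\|\le\hat\rho\,n^{-1/2}.$$

The estimator $\hat\tau_r$ averages the held-out contributions
$$\hat m=\hat\mu(1)-\hat\mu(0)+\hat\psi_{\rm b}+\sum_{j\in\mathcal I}\hat u_j\mathbf b_j^\top\hat\beta_j.$$
The three steps are skipped if $\mathcal I$ is empty. The quantity $\hat\delta$ is an observable measure of uncertainty about the bridges. It lets the corrections grow only as fast as that uncertainty shrinks.

**Theorem 3 (Inference without nuisance rates).** *Suppose Assumption 2 holds. Suppose also that all bridges are identified, or that Assumption 1 holds with extended instruments.*

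*(a) For $r<\infty$, $\hat\tau_r$ is regular and asymptotically linear. Its asymptotic variance is at most $V_{\rm b}$ and decreases to $V_*$ as $r\to\infty$.*

*(b) Under Assumption 1, $\hat\tau_\infty$ is regular and*
$$\sqrt n(\hat\tau_\infty-\tau_0)=n^{-1/2}\sum_{i=1}^n\psi_*(O_i)+o_p(1).$$

*In both cases, the sample variance of the contributions consistently estimates the asymptotic variance.*

For categorical data, indicator dictionaries satisfy Assumption 2, and $\mathcal I$ need not be known. Retain bridge $j$ when $\min_{\|\theta\|=1}\|\hat M_j^\top\theta\|>n^{-1/4}$. Since $\hat M_j-M_j=O_p(n^{-1/2})$, this rule selects $\mathcal I$ with probability tending to one. With extended instruments, one estimator is therefore efficient at each categorical law satisfying Assumption 1, whatever the ranks.

### 3.6 Pre-treatment covariates

Suppose every $W_j$ also contains covariates $X$, and the propensity $e(X)$ is known and bounded away from zero and one. Let $\mu(z,x)=E[Y_1\mid Z=z,X=x]$ and $a_e=Z/e(X)-(1-Z)/\{1-e(X)\}$. Proposition 1 and Theorem 1 continue to hold for $\tau=E[a_eY_1]$, with $\mathcal H_\pi$ and $\psi_{\rm b}$ replaced by
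$$\begin{aligned}
\mathcal H_X&=\{s\in L^2(P_0):Es=0,\ E[s\mid Z,X]=E[s\mid X]\},\\
\psi_{{\rm b},X}&=\mu(1,X)-\mu(0,X)-\tau_0+a_e\{Y_1-\mu(Z,X)\}.
\end{aligned}$$
Appendix A.4 gives the changes to the proof.

## 4 Illustration: Two Standard Measurement Systems

Both examples use extended instruments.

In the *Gaussian factor model*, $J\ge4$, $\eta=\tau_0Z+U$, and $Y_k=\eta+\varepsilon_k$. The variables $U,\varepsilon_1,\dots,\varepsilon_J$ are nondegenerate centered normals, independent of each other and of $Z$. Intercepts and nonzero loadings merely relabel the auxiliary measurements.

In the *latent class model*, $J\ge3$ and $\eta$ takes two values. Treatment has no effect, so $Z$ is independent of $(\eta,Y_1,\dots,Y_J)$. Given $\eta$, the measurements are independent and categorical with positive response probabilities, and $E[Y_1\mid\eta]=\eta$. Each auxiliary measurement has at least three categories and a distribution that depends on $\eta$.

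**Proposition 3 (The two examples).**

*(a) In the Gaussian factor model, (R3) fails. Nevertheless, all bridges are identified, $V_*=V_{\rm FG}(\phi)<V_{\rm b}$, and Assumption 2 holds for suitable dictionaries.*

*(b) In the latent class model, $V_{\rm FG}(\phi)<V_{\rm b}$ for every $\phi\in\Phi$, but $\sup_\phi V(\phi)=V_*=V_{\rm b}$. This remains true when the categories are known.*

In the first example, Theorem 1 justifies the earlier formula where the earlier theorem does not apply. In the second, (R2) fails and the formula reports a gain that does not exist. No estimator improves on the difference in benchmark means in local minimax risk.

## 5 Conclusion

The efficiency bound for causal effects on latent outcomes can be derived from second moments alone. The result also bears on measurement design. The treatment effect is identified whether or not the bridges are, but the precision gain depends on their identification.

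Some questions remain open. With unidentified bridges, we have the bound for regular estimators but, in general, only a lower bound on the local minimax risk. Our results for known supports and for exact attainment use overlap. With continuous measurements, the estimator requires knowing which bridges are identified.

# Supplementary Information

## A Proofs for the efficiency bound

### A.1 Simultaneous repair of the bridge equations

Let $f_k$ be a function of $y_k$, for $k=1,\dots,J$. For a signed measure $\sigma$, let $[\sigma]_{-k}$ be the result of integrating out $y_k$. Let $D_j\sigma$ be the $W_j$-marginal of $(f_1-f_j)\sigma$. Suppose signed measures $\lambda_{k0},\lambda_{k1}$ in the coordinate $y_k$ satisfy
$$\int f_k^{\,i'}\,d\lambda_{ki}=1\{i=i'\},\qquad i,i'\in\{0,1\},\tag{3}$$
where $f_k^0=1$. We use two settings.

- **(T)** The $f_k$ are bounded, the $\lambda_{ki}$ are finite, and the norm is total variation.
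- **(L)** Measures are identified with their densities relative to a product probability measure, and the norm is $L^2$ or $L^\infty$. The $f_k$ are square-integrable and the $\lambda_{ki}$ have bounded densities.

**Lemma 1 (Bounded correction).** *For each $\mathcal L\subseteq\{2,\dots,J\}$, there is a linear operator $\mathsf K$, the same for both norms in (L), such that*
$$D_j\mathsf K\sigma=D_j\sigma\quad(j\in\mathcal L),\qquad\|\mathsf K\sigma\|\le C\sum_{j\in\mathcal L}\|D_j\sigma\|.$$
*The constant depends only on $J$ and the stated bounds on $f_k$ and $\lambda_{ki}$. If $\sigma\ll\nu$ and all $\lambda_{ki}\ll\nu_k$, then $\mathsf K\sigma\ll\nu$.*

*Proof.* Define $e^k_{ii'}\sigma=\lambda_{ki}\otimes[f_k^{\,i'}\sigma]_{-k}$. These operators are bounded in each setting. By (3),
$$e^k_{ii'}e^k_{mm'}=1\{i'=m\}\,e^k_{im'}.$$
By Fubini's theorem, operators with different $k$ commute.

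Let $\mathfrak B$ be the five-dimensional algebra of $3\times3$ matrices spanned by the identity and the four matrix units $E_{ii'}$, $i,i'\in\{0,1\}$. Let $\mathfrak A=\mathfrak B^{\otimes J}$, and write $E^k_{ii'}$ for a unit in position $k$. The algebra $\mathfrak A$ is closed under transposition. By the relations above, $E^k_{ii'}\mapsto e^k_{ii'}$ extends to a unital algebra homomorphism $\varrho$ on $\mathfrak A$. Put
$$A_j=(E^1_{01}E^j_{00}-E^1_{00}E^j_{01})\prod_{k\notin S_j\cup\{1,j\}}E^k_{00}.$$
Then
$$\varrho(A_j)\sigma=D_j\sigma\otimes\bigotimes_{k\notin S_j}\lambda_{k0}.\tag{4}$$

Let $H=\sum_{j\in\mathcal L}A_j^\top A_j$. Its Moore–Penrose inverse $H^+$ is a polynomial in $H$, so it belongs to $\mathfrak A$. The matrix $H^+H$ projects onto the orthogonal complement of $\bigcap_{j\in\mathcal L}\ker A_j$. Hence $A_jH^+H=A_j$ for $j\in\mathcal L$. Set
$$\mathsf K=\varrho(H^+H)=\sum_{j\in\mathcal L}\varrho(H^+A_j^\top)\varrho(A_j).$$
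Then $\varrho(A_j)\mathsf K=\varrho(A_j)$. Each $\lambda_{k0}$ has mass one, so (4) gives $D_j\mathsf K=D_j$.

Each $\varrho(H^+A_j^\top)$ is a polynomial in the $e^k_{ii'}$ whose coefficients depend only on the index sets. Together with (4), this gives the norm bound. The last claim holds because each $e^k_{ii'}$ then preserves absolute continuity. ∎

**Lemma 2 (Repair by adding mass).** *Suppose $|f_k|\le1$ on Borel sets $\mathcal Y_k$. Suppose there are probability measures $\alpha_k^\pm\ll\nu_k$ on $\mathcal Y_k$ with $\int f_k\,d\alpha_k^\pm=\pm\frac12$. For every finite measure $Q\ll\nu$ on $\{0,1\}\times\prod_k\mathcal Y_k$, there is a nonnegative measure $R\ll\nu$ on the same set with*
$$D_j(Q+R)=0\ \text{ for all }j,\qquad\|R\|\le C_J\sum_j\|D_jQ\|.$$
*The norm is total variation, and $C_J$ depends only on $J$.*

*Proof.* Apply Lemma 1 to all bridges, with $\lambda_{k0}=(\alpha_k^++\alpha_k^-)/2$ and $\lambda_{k1}=\alpha_k^+-\alpha_k^-$. Let $\kappa=\mathsf KQ$. Subtracting $\kappa$ repairs the equations but may destroy positivity. To restore it, define the probability measures
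$$\Gamma_k(y)=\tfrac13\big[\delta_y+\{1-f_k(y)\}\alpha_k^++\{1+f_k(y)\}\alpha_k^-\big].$$
Under $\Gamma_k(y)$, the function $f_k$ has mean zero. Let
$$\Gamma=\int\delta_z\otimes\Gamma_1(y_1)\otimes\dots\otimes\Gamma_J(y_J)\,d|\kappa|(z,y).$$
Under each product measure in this mixture, $f_1-f_j$ has mean zero and is independent of $W_j$. Hence $D_j\Gamma=0$.

Expanding the product shows that $\Gamma\ge3^{-J}|\kappa|$. It also shows that $\Gamma\ll\nu$: each term is the product of some $\alpha_k^\pm$ with a marginal of a bounded multiple of $|\kappa|$. Thus $R=3^J\Gamma-\kappa$ is nonnegative, satisfies $D_jR=-D_jQ$, and has norm at most $(3^J+1)\|\kappa\|$. ∎

### A.2 Proof of Proposition 1

**Necessity.** Take a regular path with score $s$, and put $r_t=(\sqrt{p_t}-\sqrt{p_0})/t$. We first show that, for any functions $g_t$ with $\sup_t(E_tg_t^2+Eg_t^2)<\infty$,
$$t^{-1}(E_tg_t-Eg_t)-E[g_ts]\to0.\tag{5}$$
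The first term equals $\int g_tr_t(\sqrt{p_t}+\sqrt{p_0})\,d\nu$. By Cauchy–Schwarz, replacing $r_t$ with $s\sqrt{p_0}/2$ costs $o(1)$. The remaining difference is
$$\tfrac12\int g_ts\sqrt{p_0}(\sqrt{p_t}-\sqrt{p_0})\,d\nu.$$
Its part on $\{|s|\le c\}$ tends to zero for fixed $c$. Its part on $\{|s|>c\}$ is at most a constant times $\|s1\{|s|>c\}\|_2$. Letting $c\to\infty$ proves (5).

Taking $g_t=1\{Z=z\}$ and $g_t=a(Z)Y_1$ gives
$$s\in\mathcal H_\pi,\qquad\{\tau(P_t)-\tau_0\}/t\to E[\psi_{\rm b}s].\tag{6}$$

The bridges $\phi_{jt}$ need not be square-integrable under $P_0$, so we truncate them. On $B_t=\{p_0>4p_t\}$, we have $p_0\le4t^2r_t^2$. Hence $P_0(B_t)\to0$, and
$$P_0(B_t)\le t^2\big\{8\|r_t-s\sqrt{p_0}/2\|_{L^2(\nu)}^2+2E[s^21_{B_t}]\big\}=o(t^2).$$
Let $L_t=\min\{P_0(B_t)^{-1/2},t^{-2}\}$ and $\tilde\phi_{jt}=\phi_{jt}1\{|\phi_{jt}|\le L_t\}$. Since $tL_t\to\infty$,
$$E_t|\phi_{jt}-\tilde\phi_{jt}|\le E_t\phi_{jt}^2/L_t=o(t),\qquad E\tilde\phi_{jt}^2\le4E_t\phi_{jt}^2+1.$$
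Along some sequence $t\downarrow0$, each $\tilde\phi_{jt}$ therefore converges weakly in $L^2(P_{Y_j})$ to a limit $\phi_j$.

For a bounded Borel function $q(W_j)$, apply (5) to $g_t=q\,(Y_1-\tilde\phi_{jt})$. The bridge equation under $P_t$ gives $E_tg_t=o(t)$, so
$$t^{-1}Eg_t+E[g_ts]\to0.\tag{7}$$
In particular, $Eg_t\to0$. Thus $E[q\,(Y_1-\phi_j)]=0$ for all bounded $q$, and $\phi\in\Phi$.

If $q\in\mathcal N_j^\infty$, then $Eg_t=E[qu_j]+E[q\,(\phi_j-\tilde\phi_{jt})]=0$ exactly. Now (7) and weak convergence give $E[qu_js]=0$. Therefore $s\in\mathcal T(\phi)$.

**Sufficiency.** Fix $\phi\in\Phi$ and $s\in\mathcal T(\phi)$, and write $d_j=E[u_js\mid W_j]\in L^1$.

*Step 1: an approximate path.* The annihilator in $L^\infty(P_{W_j})$ of $\{T_jh:h\text{ bounded}\}$ is $\mathcal N_j^\infty$, which also annihilates $d_j$. By the Hahn–Banach theorem, $d_j$ lies in the $L^1$ closure of that set. Bounded functions are also dense in $\mathcal H_\pi$. Passing through approximating sequences slowly enough, we obtain functions $h_{jt}$ and $s_t\in\mathcal H_\pi$ with
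$$\|T_jh_{jt}-d_j\|_1\to0,\qquad\|s_t-s\|_2\to0,\qquad|h_{jt}|,|s_t|\le t^{-1/4}.$$
If $d_j=T_jh_j$, take $h_{jt}$ to be truncations of $h_j$.

Let $Q_t=(1+ts_t)P_0$. The $W_j$-marginal of $(u_j-th_{jt})Q_t$ has $P_{W_j}$-density
$$t\{E[u_js_t\mid W_j]-T_jh_{jt}\}-t^2E[h_{jt}s_t\mid W_j].\tag{8}$$
Its $L^1$ norm is $o(t)$.

*Step 2: modifying the tails.* Choose $c_t>0$ so large that
$$E[(2/t+|\phi_j|)^21\{|Y_j|>c_t\}]\le t^3\quad\text{for all }j.$$
Define
$$\phi_{jt}(y)=\begin{cases}\phi_j(y)+th_{jt}(y),&|y|\le c_t,\\ \operatorname{sign}(y)/t,&|y|>c_t.\end{cases}$$
Then
$$\|\phi_{jt}-\phi_j-th_{jt}\|_2\le t^{3/2}.\tag{9}$$

Put $f_1=ty_1$, $f_j=t\phi_{jt}$, and $\mathcal Y_k=\{|f_k|\le1\}$. Let $G_t$ be the event that some $Y_k\notin\mathcal Y_k$. On this event, $|Y_1|$ or some $|\phi_j|$ exceeds $1/t-1$. Square integrability gives $P_0(G_t)=o(t^2)$.

Let $\bar Q_t$ be the restriction of $Q_t$ to $G_t^c$. By Cauchy–Schwarz, $\int_{G_t}|y_1-\phi_{jt}|\,dQ_t=o(t)$. Combining this with (8), (9), and the factor $t$ in each $f_k$ gives
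$$\|D_j\bar Q_t\|=o(t^2).$$

*Step 3: repair.* The measure $\nu_1$ charges $(1/(2t),1/t)$ and its reflection. Each $\nu_j$ charges the two half-lines on which $f_j=\pm1$. Mixtures of probability measures on these sets supply the $\alpha_k^\pm$ required by Lemma 2. We obtain $R_t\ge0$, of mass $o(t^2)$, such that $\bar Q_t+R_t$ satisfies (1) with bridges $\phi_{jt}$.

Rescale each treatment arm to its required probability, and call the result $P_t$. The factors are $1+o(t^2)$. They preserve (1) because every $W_j$ contains $Z$. Thus $P_t\in\mathcal M$ and $\|P_t-Q_t\|=o(t^2)$.

*Step 4: regularity.* The inequality $(\sqrt x-\sqrt y)^2\le|x-y|$ gives, in $L^2(\nu)$,
$$\sqrt{p_t}=\sqrt{(1+ts_t)p_0}+o(t)=(1+ts/2)\sqrt{p_0}+o(t).$$
On the set carrying $R_t$, both $y_1^2$ and $\phi_{jt}^2$ are at most $t^{-2}$. So $R_t$ contributes $o(1)$ to their integrals. The rest of $P_t$ has density $\{1+o(1)\}1_{G_t^c}$ relative to $P_0$, uniformly. Together with (9), this proves convergence of the second moments and the claims about the bridges. ∎

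To justify the remark after Definition 1, take any $s\in\mathcal H_\pi$ and set $h_{jt}=0$. Then (8) is $O(t)$. Replace the level $1/t$ by $1/t^2$ in Steps 2 and 3, so that $f_1=t^2y_1$ and $f_j=t^2\phi_{jt}$. The repair has mass $O(t^3)$, so the path still has score $s$. Its second moments need not remain bounded.

### A.3 Proof of Theorem 1

Within $\mathcal H_\pi$, the orthogonal complement of $\bigcup_\phi\mathcal T(\phi)$ is $\bigcap_\phi\mathcal V(\phi)$. Proposition 1 therefore gives the tangent space. By (6), $\psi_{\rm b}$ is a gradient. The other gradients in $\mathcal H_\pi$ differ from it by elements of $\mathcal V_*$, and its projection onto the tangent space is $\psi_*$.

We use two results of van der Vaart (1998) for a functional that is differentiable relative to a cone of scores. By his Theorem 25.20, every regular estimator has asymptotic variance at least the squared norm of the canonical gradient. By his Theorem 25.21, if the cone is convex, the same number is a lower bound, for every estimator, on the local asymptotic minimax risk
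$$\sup_I\liminf_n\max_{s\in I}\ nE_{P_{1/\sqrt n,s}}\{\hat\tau-\tau(P_{1/\sqrt n,s})\}^2.$$
Here $I$ ranges over finite subsets of the cone, and $P_{t,s}$ is a path with score $s$.

The first result, applied to the full score set, completes (a). The second, applied to each linear space $\mathcal T(\phi)$, gives the lower bound $\|\Pi_{\mathcal T(\phi)}\psi_{\rm b}\|_2^2=V(\phi)$. The inclusions $\mathcal V_*\subseteq\mathcal V(\phi)\subseteq\mathcal V_2(\phi)$ complete (b).

In (c), $\Phi$ is a singleton, so $V_*$ is the squared distance from $\psi_{\rm b}$ to $\mathcal V(\phi)$. Under (R1), the map $v\mapsto u_jv$ is continuous in $L^2$. Density then gives $\mathcal V(\phi)=\mathcal V_2(\phi)$. ∎

### A.4 Covariates

Give $\nu$ a $\sigma$-finite factor for $X$. Lemmas 1 and 2 never act on $Z$, so they hold with $(Z,X)$ in its place.

For necessity, apply (5) to constants and to $\{Z-e(X)\}q(X)$ with $q$ bounded. This gives $s\in\mathcal H_X$. The projection onto $\mathcal H_X$ is
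$$g\mapsto g-E[g\mid Z,X]+E[g\mid X]-Eg.$$
It sends $a_eY_1$ to $\psi_{{\rm b},X}$. It also preserves boundedness, so bounded scores are dense in $\mathcal H_X$.

For sufficiency, only the rescaling changes. Let $m_z(x)$ be the $(Z,X)$-density of $\bar Q_t+R_t$, and put $e_1=e$ and $e_0=1-e$. Where $m_z>0$, multiply the measure by
$$e_z\min(m_0/e_0,m_1/e_1)/m_z\le1.$$
This restores the propensity and preserves (1). The mass removed is at most $\int|m_1/e_1-m_0/e_0|=o(t^2)$, because the integrand vanishes for $Q_t$. Finally, normalize the total mass. ∎

## B Proofs under overlap

We use setting (L) with the product measure $\Lambda$, $f_1=y_1$, and $f_j=\phi_j$. Under Assumption 1, the $L^2$ norms for $P_0$ and $\Lambda$ are equivalent, (R1) holds, and each $D_j$ is bounded on $L^2$. Relevance implies that no $f_k$ is constant, so measures $\lambda_{ki}$ satisfying (3) exist with bounded densities. Note that $D_j(sP_0)=E[u_js\mid W_j]P_{W_j}$.

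For $h\in L^2(P_{Y_j})$, let $\gamma_j(h)=-\lambda_{j1}\otimes[hP_0]_{-j}$. This measure has a bounded density, and
$$D_k\gamma_j(h)=1\{k=j\}\,(T_jh)P_{W_j}.\tag{10}$$
For $k=j$, this follows from (3). For $k\ne j$ with $j\notin S_k$, it holds because $\lambda_{j1}$ has mass zero. For $j\in S_k$, the left side is $-\lambda_{j1}\otimes[hD_kP_0]_{-j}=0$.

### B.1 Proof of Proposition 2

*Step 1: approximation.* Fix a set $\mathcal L$ of bridges. Suppose $s\in\mathcal H_\pi$ is orthogonal to $u_j\mathcal N_j$ for all $j\in\mathcal L$. Then $E[u_js\mid W_j]$ lies in $\mathcal N_j^\perp$, the closure of the range of $T_j$.

Given $\epsilon>0$, choose $h_j$ from any prescribed dense subset of $L^2(P_{Y_j})$ with $\|T_jh_j-E[u_js\mid W_j]\|_2\le\epsilon$. Choose a bounded $s'$ with $\|s'-s\|_2\le\epsilon$. Define $s''$ by
$$s''P_0=s'P_0-\mathsf K\Big\{s'P_0-\sum_{j\in\mathcal L}\gamma_j(h_j)\Big\}.$$
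By Lemma 1 and (10), $s''$ is bounded and
$$\|s''-s\|_2\le C\epsilon,\qquad E[u_js''\mid W_j]=T_jh_j\quad(j\in\mathcal L).$$
Subtracting $E[s''\mid Z]$ preserves these properties.

Now take all bridges and bounded $h_j$. The inclusion $\mathcal S_{\rm lin}(\phi)\subseteq\mathcal V_2(\phi)^\perp$ is immediate, so the closure identity follows. Bounded solutions with bounded $h_j$ form a dense subspace.

*Step 2: paths.* Take such a solution $(s,h)$, and let $Q_t=(1+ts)P_0$. Replace $f_j$ by $\phi_j+th_j$. The $2\times2$ matrix in (3) becomes $I+O(t)$, so inverting it gives new measures $\lambda_{ji}$ with uniformly bounded densities.

By (8), $D_jQ_t$ is $O(t^2)$ in $L^\infty$. By Lemma 1, so is $\mathsf KQ_t$. For small $t$, the measure $Q_t-\mathsf KQ_t$ is therefore equivalent to $P_0$ and satisfies (1). Rescaling the arms gives the required path.

If bounded null weights are dense, then $\mathcal V_2(\phi)=\mathcal V(\phi)$. The score set of the submodel then contains a dense subspace of each $\mathcal T(\phi)$, and it lies in their union by Proposition 1. The proof of Theorem 1 applies unchanged. ∎

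### B.2 Proof of Theorem 2

Let
$$\mathcal U_{\mathcal L}(\phi)=\Big\{\sum_{j\in\mathcal L}u_jq_j:\ q_j\in L^2(P_{W_j})\Big\}.$$
By Lemma 1, the distance from $\sigma$ to the kernel of $D=(D_j)_{j\in\mathcal L}$ is at most $C\|D\sigma\|$ in $L^2(\Lambda)$. So $D$ has closed range, and so does its adjoint. The latter range is $\mathcal U_{\mathcal L}(\phi)$. Hence every $g\in\mathcal V_*$ belongs to $\mathcal U_{\{2,\dots,J\}}(\phi)$ for all $\phi\in\Phi$.

*Step 1: removing an unidentified bridge.* Suppose $g\in\mathcal U_{\mathcal L}(\phi)$ for all $\phi$, and let $l\in\mathcal L\setminus\mathcal I$. We show that the same holds for $\mathcal L'=\mathcal L\setminus\{l\}$.

Fix $\phi$ and a second bridge $\phi_l'\ne\phi_l$. The functions $1,\phi_l,\phi_l'$ are linearly independent. Indeed, applying $T_l$ to $c_0+c_1\phi_l+c_2\phi_l'=0$ and using relevance gives $c_0=c_1+c_2=0$, and then $c_1=0$. Choose $\ell\in L^2(P_{Y_l})$ orthogonal to $1$ and $\phi_l'$, with $E[\ell\phi_l]=1$.

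We have two representations:
$$g=u_lq_l+\sum_{j\in\mathcal L'}u_jq_j=(Y_1-\phi_l')q_l'+\sum_{j\in\mathcal L'}u_jq_j'.$$
Integrating both against $\ell(y_l)P_{Y_l}(dy_l)$ gives
$$q_l=\sum_{j\in\mathcal L'}u_jw_j,\qquad w_j=\int(q_j-q_j')\,\ell\,dP_{Y_l}.$$
The function $w_j$ does not depend on $y_1$, $y_j$, or $y_l$. Since $q_l$ does not depend on $y_1$ and $Y_1$ is nonconstant, $\sum_jw_j=0$.

Take the Hoeffding decomposition $w_j=\sum_{U\subseteq\mathcal L'}w_j^U$ under $\Lambda$, in the coordinates indexed by $\mathcal L'$. The component $w_j^U$ vanishes if $j\in U$, and it is free of the coordinates in $\mathcal L'\setminus U$. Also, $\sum_jw_j^U=0$. For any $k\in\mathcal L'\setminus U$, therefore,
$$\sum_ju_jw_j^U=\sum_{j\in\mathcal L'\setminus U}(u_j-u_k)w_j^U.$$
Thus $q_l$ is a finite sum of terms $(u_j-u_k)w$, where $j\ne k$ and $w\in L^2(\Lambda)$ is free of $y_1,y_j,y_k,y_l$. As in (2),
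$$u_l(u_j-u_k)w=u_j(\phi_k-\phi_l)w-u_k(\phi_j-\phi_l)w.$$
The two coefficients are functions of $W_j$ and $W_k$, because the instruments are extended. They are square-integrable by independence under $\Lambda$. Hence $g\in\mathcal U_{\mathcal L'}(\phi)$.

*Step 2: the remaining weights are null.* By induction, $g=\sum_{j\in\mathcal I}u_jq_j$. For $j\in\mathcal I$ and $h\in L^2(P_{Y_j})$, let $s=d\gamma_j(h)/dP_0$. By (10), $s$ is orthogonal to $\mathcal V(\phi)$, so
$$0=E[gs]=E[q_jh(Y_j)].$$
Thus $q_j\in\mathcal N_j$, which proves one inclusion.

Conversely, for $j\in\mathcal I$, the residual $u_j$ is the same for all $\phi$. So $u_j\mathcal N_j^\infty\subseteq\mathcal V_*$. Density and (R1) give the reverse inclusion. ∎

## C Proof of Theorem 3

We may assume $\mathcal I$ is nonempty. Write $\psi_\beta=\psi_{\rm b}+\sum_{j\in\mathcal I}u_j\mathbf b_j^\top\beta_j$. By Assumption 2, $M_j\beta_j=0$ exactly when $\mathbf b_j^\top\beta_j\in\mathcal N_j^\infty$.

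For $r<\infty$, let $\psi^{(r)}$ be the minimum-norm element of the weakly compact convex set
$$\{\psi_\beta:\ \|\beta_j\|\le r,\ M_j\beta_j=0\text{ for all }j\in\mathcal I\}.$$
This set contains $\psi_{\rm b}$ and lies in $\psi_{\rm b}+\mathcal V_*$. Theorem 1(c) or Theorem 2, together with Assumption 2, gives $\|\psi^{(r)}\|_2^2\downarrow V_*$. Put $\psi^{(\infty)}=\psi_*$, and fix a training sample.

*Step 1: bridges.* Second-moment calculations give $\|\hat M_j-M_j\|_{\rm HS}=O_p(n^{-1/2})$ and $\|\mathbb P_{\rm tr}[\mathbf b_ju_j]\|=O_p(n^{-1/2})$. Comparing the objective at $\hat\theta_j$ and $\theta_j$ yields
$$|\hat\theta_j-\theta_j|_+=O_p(1),\qquad\|\hat M_j^\top(\hat\theta_j-\theta_j)\|=O_p(n^{-1/2}).$$
By homogeneity in the definition of $\hat\delta$, it follows that $\|\hat\theta_j-\theta_j\|\le O_p(1)\,\hat\delta$.

The operator $M_j^\top$ is injective, by Assumption 2 and injectivity of $T_j$. For $\epsilon>0$, the set $\{|\theta|_+\le1,\ \|\theta\|\ge\epsilon\}$ is compact, so $\|M_j^\top\theta\|$ is bounded away from zero on it. Hence $\hat\delta\to_p0$, and
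$$\hat\rho\to_p\infty,\qquad\hat\rho\hat\delta\le\hat\delta^{3/4}\to_p0,\qquad\hat\rho\le n^{1/8}.$$

*Step 2: bias.* The constraints imply $\|M_j\hat\beta_j\|\le O_p(1)\,\hat\rho n^{-1/2}=o_p(1)$. Conditional on the training sample, the benchmark part of $\hat m$ has mean $\tau_0$, and each $u_j\mathbf b_j^\top\hat\beta_j$ has mean zero. Therefore
$$E\hat m-\tau_0=-\sum_j(\hat\theta_j-\theta_j)^\top M_j\hat\beta_j=O_p(1)\,\hat\delta\hat\rho n^{-1/2}=o_p(n^{-1/2}).$$

*Step 3: variance.* Uniformly over $\|\beta_j\|\le\hat\rho$, the function $\hat\psi_{\rm b}+\sum_j\hat u_j\mathbf b_j^\top\beta_j$ differs from $\psi_\beta$ by at most
$$O_p(n^{-1/2})+\hat\rho\sum_j\|\hat\theta_j-\theta_j\|\,\|\mathbf p_j\|.$$
This is $o_p(1)$ in both the training and population $L^2$ norms. The fourth-moment condition gives, over the same set,
$$\sup_\beta|\mathbb P_{\rm tr}\psi_\beta^2-E\psi_\beta^2|\le(1+\hat\rho^2)\,O_p(n^{-1/2})=o_p(1).$$
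Each fixed $\beta$ with $M_j\beta_j=0$ and $\|\beta_j\|\le r$ is feasible with probability tending to one. It follows that
$$\|\psi_{\hat\beta}\|_2\le\|\psi^{(r)}\|_2+o_p(1).\tag{11}$$

*Step 4: convergence of the correction.* Suppose $r<\infty$. From any subsequence, extract one along which $M_j\hat\beta_j$ and the remainder in (11) vanish almost surely. Every weak limit point $\beta$ of $\hat\beta$ satisfies $M_j\beta_j=0$, $\|\beta_j\|\le r$, and $\|\psi_\beta\|_2\le\|\psi^{(r)}\|_2$. So $\psi_\beta=\psi^{(r)}$. Weak convergence and (11) then give $\|\psi_{\hat\beta}-\psi^{(r)}\|_2\to_p0$.

Suppose $r=\infty$ and Assumption 1 holds. Apply Step 1 of Appendix B.1 with $\mathcal L=\mathcal I$. It shows that $\psi_*$ is an $L^2$ limit of functions $s$ satisfying $E[u_js\mid W_j]=T_j(\mathbf p_j^\top\vartheta_j)$ for some $\vartheta_j$ and all $j\in\mathcal I$. For each such $s$,
$$E[(\psi_{\hat\beta}-\psi_{\rm b})s]=\sum_j\vartheta_j^\top M_j\hat\beta_j=o_p(1).$$
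Since $\|\psi_{\hat\beta}\|_2=O_p(1)$, we obtain $E[\psi_{\hat\beta}\psi_*]\to_pE[\psi_{\rm b}\psi_*]=V_*$. With (11), this gives $\|\psi_{\hat\beta}-\psi_*\|_2\to_p0$.

*Step 5: cross-fitting.* In both cases, $\|\hat m-\tau_0-\psi^{(r)}\|_2=o_p(1)$. Chebyshev's inequality conditional on each training sample, together with Step 2, gives asymptotic linearity with influence function $\psi^{(r)}$.

By the conditional Markov inequality, the held-out mean of $(\hat m-\tau_0-\psi^{(r)})^2$ is $o_p(1)$. This gives consistency of the sample variance. Finally, $\psi^{(r)}$ is a gradient, so Le Cam's third lemma and (6) give regularity. ∎

## D Proof of Proposition 3

**The Gaussian factor model.** The identity functions are bridges. Each $u_j=\varepsilon_1-\varepsilon_j$ is independent of $W_j$, so (R1) holds.

Fix $j$. Let $\bar Y$ be the precision-weighted mean of $(Y_k)_{k\in S_j}$, and let $\Delta$ be a basis of their contrasts. Then $\Delta$ is independent of $(Z,\bar Y,Y_j)$. Within each arm, $(\bar Y,Y_j)$ is bivariate normal with correlation in $(0,1)$.

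The conditional expectation operator in each arm is Hilbert–Schmidt, and it is injective by uniqueness of Laplace transforms. So $T_j$ is compact and injective on an infinite-dimensional space, and its range is not closed. Together with (2), this shows that (R3) fails.

We next show that smooth, compactly supported null weights are dense in $\mathcal N_j$. Let $v\in\mathcal N_j$ and $\bar v=E[v\mid Z,\bar Y]$. The difference $v-\bar v$ is a limit of sums of products $g(Z,\bar Y)k(\Delta)$, with $g$ and $k$ smooth and compactly supported and $Ek(\Delta)=0$. These products are null weights, so $\bar v$ is one too.

Let $\varphi$ be the density of $(\bar Y,Y_j)$ in the control arm. Its logarithm has a nonzero $xy$ coefficient. Matching linear terms therefore gives constants $c>0$, $b$, and $d$ with
$$\varphi(x-\tau_0,y-\tau_0)=ce^{bx}\varphi(x-d,y).$$
After a change of variables, $E[\bar v\mid Y_j]=0$ reads
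$$\int\{\bar v(0,x)+c'e^{bx}\bar v(1,x+d)\}\varphi(x,y)\,dx=0\quad\text{for almost every }y,$$
with $c'>0$. By uniqueness of Laplace transforms, this is equivalent to
$$\bar v(0,x)=-c'e^{bx}\bar v(1,x+d).\tag{12}$$
These weights are thus parametrized by $\bar v(1,\cdot)$ in an $L^2$ space with a positive continuous weight function. Smooth, compactly supported functions are dense in that space, which proves the claim. Theorem 1(c) gives $V_*=V_{\rm FG}(\phi)$.

For a nonzero, compactly supported $\bar v(1,\cdot)\ge0$ in (12),
$$E[\psi_{\rm b}u_j\bar v]=\operatorname{Var}(\varepsilon_1)\,E[a(Z)\bar v]>0.$$
So the gain is strict.

For Assumption 2, take $\mathbf p_j(y)=(y^m/m!)_{m\ge0}$. Let $\mathbf b_j$ consist, in each arm, of a rescaled orthonormal basis of the Sobolev space $H^J(\mathbb R^{J-2})$. This space has a bounded reproducing kernel and contains all smooth, compactly supported functions.

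**The latent class model.** The posterior distribution of the binary $\eta$ given $W_j$ is nonconstant. Hence Assumption 1 holds, and (1) is equivalent to $E[\phi_j\mid\eta]=\eta$. These are two independent linear equations in at least three unknowns. Bridges therefore exist, and there are functions $k_j\ne0$ with $E[k_j(Y_j)\mid\eta]=0$.

The weight $a(Z)$ is null, and for every $\phi\in\Phi$,
$$E[\psi_{\rm b}u_ja(Z)]=E[a(Z)^2]\,E[\operatorname{Var}(Y_1\mid\eta)]>0.$$
So $V_{\rm FG}(\phi)<V_{\rm b}$.

For large $c$, let $\phi_j^c=\phi_j+ck_j$ and $\lambda_j=k_jP_{Y_j}/E[k_j\phi_j^c]$. Then $\phi^c\in\Phi$. The measure $\lambda_j$ has mass zero, integrates $\phi_j^c$ to one, and has norm $O(1/c)$. The operators
$$G_j\sigma=\sigma+\lambda_j\otimes[(y_1-\phi_j^c)\sigma]_{-j}$$
commute, preserve the $Z$-marginal, and satisfy $[(y_1-\phi_j^c)G_j\sigma]_{-j}=0$. Consequently, the equation $s^cP_0=G_2\cdots G_J(\psi_{\rm b}P_0)$ defines an element $s^c\in\mathcal T(\phi^c)$.

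Expand the product of operators. Every term containing a factor $ck_j$ vanishes, because $k_j(Y_j)$ has mean zero given all the other observed variables. Every remaining term except $\psi_{\rm b}P_0$ contains some $\lambda_j$. Thus $s^c=\psi_{\rm b}+O(1/c)$, and
$$V(\phi^c)=\|\Pi_{\mathcal T(\phi^c)}\psi_{\rm b}\|_2^2\to V_{\rm b}.$$
Theorem 1(b) gives $\sup_\phi V(\phi)=V_*=V_{\rm b}$. Proposition 2 extends the conclusion to known categories. ∎
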